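\documentclass[10pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Lr}{\mathbf{L}}
\newcommand{\Ex}{\mathbf{E}\,}
\newcommand{\X}{\mathbb{X}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the least vocabulary size of irreducible grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of nonterminals of an irreducible grammar is known to be at
least of the order of the square root of its length. We show that the
square root is the case $\beta=1$ of a general law. Let a stationary
finite-alphabet source have block entropy $H(k)\le k^{\beta+o(1)}$, and let
the longest repeat in its first $n$ letters have length $n^{o(1)}$. Then
almost surely, for infinitely many $n$, every irreducible grammar for these
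letters has at least $n^{2^{-\beta}-o(1)}$ nonterminals. For each
$0<\beta\le1$, an ergodic binary source attains this exponent. We also link
the least vocabulary size $V$ to excess entropy $E(k)$. If the source
satisfies a homogeneity condition and has a positive entropy rate or a
power-law block entropy, then $\log(V^2/n)=E(k)+O(\log k)$, where $k$ is the
largest integer with $H(2k)\le\log n$. For nonconstant memoryless sources,
$V$ equals $\sqrt n$ up to a polylogarithmic factor.
\end{abstract}

\section{Introduction}
\label{secIntro}

A grammar-based code describes a string by a context-free grammar that
generates this string alone. Kieffer and Yang \cite{KY} singled out the
\emph{irreducible} grammars, in which no rule is superfluous and no pair of
adjacent symbols is repeated. Such grammars yield universal codes, and
several efficient algorithms produce them. Their compression rates have
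been studied in detail \cite{KY,ON,Gan}. This article concerns their
vocabulary size, that is, the number of nonterminals.

Let $(X_i)_{i\in\mathbb Z}$ be a stationary process over an alphabet $\X$ of
$D$ letters, and let $X_{m:n}:=X_m\ldots X_n$. Logarithms are binary. We
write $H(k):=H(X_{1:k})$ for the block entropy, $h:=\lim_k H(k)/k$ for the
entropy rate, and
\[
E(k):=I(X_{1:k};X_{k+1:2k})=2H(k)-H(2k)
\]
for the excess entropy. For a string $w$, let $\Lr(w)$ be the greatest
length of a string having two disjoint occurrences in $w$. Let $\V_*(w)$ be
the least vocabulary size of an irreducible grammar for $w$.

D\k{e}bowski \cite{D06,D07} proposed to connect two power laws of
quantitative linguistics by treating nonterminals as words:
\begin{enumerate}
\item[(i)] Hilberg's hypothesis \cite{Hil} says that $H(k)\asymp k^\beta$
with $\beta\approx1/2$. Its relaxed form allows $h>0$ and asks only for
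$E(k)\asymp k^\beta$.
\item[(ii)] The Herdan--Heaps law \cite{Her,Hea} says that the number of
distinct words grows as a power of the text length.
\end{enumerate}
In \cite{D07} he asked whether vocabulary size can give an accurate estimate
of excess entropy. He also proved that an irreducible grammar $G$ of length
$|G|$ has more than $\sqrt{|G|/2}-D-1$ nonterminals. Later he showed that,
for finite-energy sources, the relaxed hypothesis forces about
$n^\beta/\log n$ nonterminals, in the sense of moments and along a
subsequence \cite{D11}. That theorem concerns grammars which minimize a code
length, and it is one-sided. In experiments, both minimal block grammars and
the usual irreducible grammars have large vocabularies even for memoryless
sources, see \cite{D22}. As far as we know, it was not known whether the
square-root bound is attained on random texts, or how the entropy of the
source changes it.

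We will show that the least vocabulary size follows the rule
\begin{align}
\label{Rule}
\log \V_*(X_{1:n})\approx H(k),\qquad\text{where}\quad H(2k)\approx\log n .
\end{align}
Informally, pairs of words must be long enough not to repeat, and a word is
half of a pair. The rule is made precise in three theorems.

Theorem \ref{theoLower} holds for every stationary source with
$\Lr(X_{1:n})=n^{o(1)}$ almost surely. It says that if
$H(k)\le k^{\beta+o(1)}$, then
\begin{align}
\label{Heaps}
\limsup_{n\to\infty}\frac{\log\V_*(X_{1:n})}{\log n}\ge 2^{-\beta}
\quad\text{almost surely}.
\end{align}
Thus, when repeats are short, Hilberg's original hypothesis forces an upper
Heaps exponent of at least $1/\sqrt2\approx0.707$ on every algorithm that
returns irreducible grammars.

Theorem \ref{theoTwo} proves (\ref{Rule}) in both directions, with errors
$O(\log\log n)$, for \emph{homogeneous} sources. Roughly, these are sources
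whose possible blocks number about $2^{H(k)}$ and recur about as rarely as
independent uniform draws would. If such a source has $h>0$ or a power-law
block entropy, we obtain
\begin{align}
\label{Identity}
\log\frac{\V_*(X_{1:n})^2}{n}=E(k_n)+O(\log k_n)
\quad\text{almost surely},
\qquad k_n:=\max\{k:H(2k)\le\log n\}.
\end{align}
For these sources, then, the departure from the square-root law measures
excess entropy, at the scale of a word. The theorem admits weighted letters,
and in this form it covers all nonconstant memoryless sources.

Theorem \ref{theoExist} constructs ergodic homogeneous sources whose block
entropy is, up to $O(\log k)$, any prescribed concave function between a
positive power of $k$ and $k$. In particular, (\ref{Heaps}) is sharp for
every $0<\beta\le1$.

Counting short strings to show that distinct phrases must be long is a
classical idea, see the parsing theorems of Ornstein and Weiss in
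\cite{Shi}. Our lower bound applies it to a whole chain of grammars for
texts of increasing length. The upper bound needs a way to choose word
boundaries so that no pair repeats, and a way to make the resulting grammar
irreducible without enlarging it much.

These two tools are developed in Section \ref{secGrammars}. Section
\ref{secBounds} contains the general lower bound (\ref{ssecLower}), the
two-sided bounds (\ref{ssecTwo}), and the construction of sources
(\ref{ssecExist}). Section \ref{secConclude} discusses the scope of the
results.

\section{Irreducible grammars and parsings}
\label{secGrammars}

As in \cite{KY,D07}, a \emph{grammar} is a sequence
$G=(\alpha_1,\ldots,\alpha_V)$ standing for rules $A_i\to\alpha_i$, where
$\alpha_i\in(\{A_{i+1},\ldots,A_V\}\cup\X)^+$. Its vocabulary size is
$\V[G]:=V$ and its length is $|G|:=\sum_i|\alpha_i|$. The nonterminals other
than $A_1$ are called secondary. The \emph{expansion} of a string of symbols
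is the string of letters derived from it, and $G$ is a grammar for the
expansion of $A_1$. The grammar is \emph{irreducible} if
\begin{enumerate}
\item[(I1)] distinct nonterminals have distinct expansions and
$|\alpha_i|\ge2$ for all $i$,
\item[(I2)] every secondary nonterminal occurs at least twice on the
right-hand sides,
\item[(I3)] no pair of adjacent symbols has two nonoverlapping occurrences
on the right-hand sides.
\end{enumerate}
Every string of length at least two has an irreducible grammar \cite{KY}.

A \emph{parsing} is a factorization $w=u_1\ldots u_m$ into nonempty
\emph{words}. Its \emph{pairs} are $(u_t,u_{t+1})$ for $1\le t<m$. A
\emph{cut} is a boundary between adjacent letters of $w$. The cuts of a
parsing are the $m-1$ boundaries between its words.

\subsection{From grammars to parsings}

The lower bounds use irreducibility only through the next observation.

\begin{lemma}
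\label{lemParse}
A string $w$ with $|w|\ge2$ has a parsing with at most $\V_*(w)+D$ distinct
words, all of length at most $\max\{1,\Lr(w)\}$, in which every pair occurs
at most twice.
\end{lemma}
\begin{IEEEproof}
Take an irreducible grammar with $\V_*(w)$ nonterminals and expand each
symbol of $\alpha_1$. By (I2), each secondary nonterminal labels two nodes of
the derivation tree. These nodes are not nested, so its expansion has two
disjoint occurrences in $w$. By (I1), equal words come from equal symbols.
Among three occurrences of a pair, two would not overlap, contrary to (I3).
\end{IEEEproof}

\subsection{From parsings to grammars}

A \emph{weight} is a function $\tau:\X\to(0,1]$, extended to strings by
addition. The main case is $\tau\equiv1$, where weight is length. Fix a
weight and an integer $k\ge2$. A string $u$ is \emph{long} if
$\tau(u)\ge k$, and a symbol is long if its expansion is.

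\begin{definition}
Suppose that a cut divides $w$ into two long strings. Its \emph{context} is
the pair $(u,v)$, where $u$ is the shortest long string ending at the cut
and $v$ is the shortest long string beginning there.
\end{definition}

The following converse to Lemma \ref{lemParse} uses variants of the
reduction rules of \cite{KY}. A reduction may create new repeated pairs, so
we have to prevent a cascade of new nonterminals.

\begin{lemma}
\label{lemRepair}
Let $w$ be parsed into at least two words, all long, and let $\mathcal U$ be
the set of distinct words. Suppose that, after ignoring $g$ cuts of the
parsing, the remaining cuts have pairwise distinct contexts. Then
\[
\V_*(w)\le 1+g+2\sum_{u\in\mathcal U}|u| .
\]
\end{lemma}
\begin{IEEEproof}
Give a nonterminal to each word that is used at least twice, with the word
itself as the right-hand side. Write the parsing as the start rule, spelling
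out the other words. This grammar satisfies (I1) and (I2). We will preserve
both properties. The nonterminals can always be numbered in order of
decreasing length of expansion.

A \emph{joint} is an occurrence of two adjacent symbols on a right-hand
side. It is \emph{clean} if it lies in the start rule, at one of the cuts of
the parsing that were not ignored, and both its symbols are long. Other
joints are \emph{dirty}. The symbols of a clean joint determine the context
of its cut, so two clean joints never carry the same pair. A secondary
nonterminal is \emph{fragile} if its right-hand side begins or ends with a
symbol that is not long. Define
\[
\Phi:=\text{number of dirty joints}+\text{number of fragile nonterminals}.
\]
Initially, each ignored cut contributes at most $1$ and each
$u\in\mathcal U$ at most $|u|+1$. Hence
$\Phi\le g+2\sum_{u\in\mathcal U}|u|$.

Suppose that a pair $pq$ has two nonoverlapping occurrences. At least one of
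them is dirty. We proceed in one of two ways.

\emph{Case 1: no nonterminal has the same expansion as $pq$.} Then neither
occurrence is a whole right-hand side. Add a rule $Z\to pq$ and replace both
occurrences by $Z$. Call the joint in the new rule the \emph{survivor}.

\emph{Case 2: a nonterminal $Z$ has the same expansion as $pq$.} By (I1), at
most one of the occurrences is a whole right-hand side. In particular, the
expansion is shorter than $w$, so $Z$ is secondary. If one occurrence is the
right-hand side of $Z$, it is the survivor. Otherwise, choose a dirty
occurrence as the survivor. Replace only the other occurrence by $Z$.

In both cases, (I1) is preserved and the survivor is dirty. A replacement
only lengthens the symbols at neighbouring joints and at the ends of
right-hand sides. So no remaining joint becomes dirty and no old nonterminal
becomes fragile. Thus $\Phi$ does not increase in Case 2. In Case 1 with two
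dirty occurrences, we lose at least one dirty joint on balance and gain at
most one fragile nonterminal. In Case 1 with a clean occurrence, the number
of dirty joints does not increase, and $Z$ is not fragile because $p$ and
$q$ are long. Again $\Phi$ does not increase.

Now (I2) can fail only for $p$ or $q$, and only if its sole occurrence is in
the survivor. If it fails for $p$, substitute the right-hand side of $p$
there and delete its rule. This preserves (I1) and the numbers of
occurrences of all other symbols. The moved joints were dirty already, and
the survivor stays dirty. If the substitution is made in the start rule, the
joint to the left of $p$ may become dirty. If it is made in a secondary
rule, the nonterminal of that rule may become fragile. Either change
requires that $p$ was fragile, and then the deletion of $p$ compensates for
it. Treat $q$ symmetrically. Thus (I2) is restored without increasing
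$\Phi$.

Each round lowers the total number of joints by one, so we end with an
irreducible grammar. Each of its secondary rules contains a dirty joint.
Therefore it has at most $1+\Phi$ nonterminals.
\end{IEEEproof}

\subsection{Choosing the cuts}

To apply Lemma \ref{lemRepair}, we need cuts that have distinct contexts and
are almost equally spaced. The tolerance must be logarithmic in the spacing,
since each extra letter may multiply the vocabulary by a constant. We use
the Lov\'asz local lemma \cite{AS} in this form. If each of finitely many
events has probability at most $\rho$ and is mutually independent of all but
$d$ of the others, and if $e\rho(d+1)\le1$, then with positive probability
none of them occurs.

\begin{lemma}
\label{lemCuts}
Let $b\ge1$ and $K\ge6$ be integers with $r:=b\lceil4\log K\rceil<K$. Let an
interval $I$ of at least $2K$ integers be coloured so that each colour
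occurs at most $K/(30b)$ times in all, and at most $b$ times among any
$8K^2$ consecutive integers. Then $I$ has a nonempty subset with pairwise
distinct colours such that consecutive elements differ by between $K-r$ and
$K+r$, and the extreme elements lie within $K+r$ of the ends of $I$.
\end{lemma}
\begin{IEEEproof}
Put $B:=2K^2$, $M:=\lfloor K/(30b)\rfloor$, and $j:=r/b$. Let $Y_s$,
$s\in\mathbb Z$, be independent and uniform on $\{0,\ldots,K-1\}$. The
distance from $sB+Y_s$ to $(s+1)B+Y_{s+1}$ is at least $K^2$, so it is a sum
of terms equal to $K$ or $K+1$. Subdivide this segment accordingly, in a way
that depends only on its length. Call the endpoints and the division points
\emph{marks}. Each mark $z$ has a \emph{zone} $\{z,\ldots,z+r-1\}$. The zones
are disjoint, and we call their elements \emph{covered}.

Fix $z$ and $s$. For each of the $2K-1$ values of $Y_{s+1}-Y_s$, at most one
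value of $Y_s$ makes $z$ a mark of segment $s$, since marks are at least $K$
apart. At most two segments can contain $z$. Hence $z$ is a mark with
probability at most $4/K$, and an integer $i$ is covered with probability at
most $4r/K$. The latter event depends only on the variables $Y_s$ with
$|sB-i|<2B$. So integers at mutual distances at least $4B$ are covered
independently.

Call a colour \emph{bad} if more than $r$ of its elements are covered.
Taking every $b$-th of these, we find $j$ covered elements at mutual
distances at least $4B=8K^2$. Thus a colour is bad with probability at most
\[
\binom Mj\Big(\frac{4r}K\Big)^j\le\Big(\frac{4ebM}K\Big)^j\le2^{-j}\le K^{-4}.
\]
Each colour involves at most $4M$ variables, and each variable is involved
in at most $4B$ colours. Since $16MB\le2K^3$ and $eK^{-4}(2K^3+1)\le1$, the
local lemma gives values of the $Y_s$ with no bad colour.

Now consider the zones contained in $I$. Any $t$ of them have $tr$ elements,
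hence at least $t$ colours. By Hall's theorem on distinct representatives
\cite{Hal}, we can choose one element from each zone so that all colours are
distinct. The spacing conditions follow from the spacing of the marks.
\end{IEEEproof}

\section{Bounds for the least vocabulary size}
\label{secBounds}

\subsection{A lower bound for sources with short repeats}
\label{ssecLower}

Block entropy is only an average, and it does not control the frequencies of
words in a given text. For this reason we compare grammars at many scales.
Suppose that texts of length $n$ have vocabularies of size $n^\gamma$, and
let $1<\theta<1/\gamma$. The vocabulary at scale $n^\theta$ is then too small
to contain most of the pairs used at scale $n$. So word lengths can at most
double when $\log n$ is multiplied by $\theta$. On the other hand, a small
block entropy provides a small dictionary of very long words.

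\begin{theorem}
\label{theoLower}
For a stationary process over a finite alphabet, let
\[
\beta:=\liminf_{k\to\infty}\frac{\log(1+H(k))}{\log k},
\]
and let $\mathcal R$ be the event that $\Lr(X_{1:n})=n^{o(1)}$. Then almost
surely on $\mathcal R$,
\[
\limsup_{n\to\infty}\frac{\log\V_*(X_{1:n})}{\log n}\ge2^{-\beta},
\]
even if $n$ runs over powers of two only. If $P(\mathcal R)>0$, the same
inequality holds for $\Ex\V_*(X_{1:n})$.
\end{theorem}

\emph{Remark 1:} Some restriction on repeats is necessary. A periodic source
has $\beta=0$ and $\V_*(X_{1:n})=O(\log n)$, because a shortest grammar can
be taken irreducible \cite[Lemma 1]{D07}.

\emph{Remark 2:} The theorem applies to the ergodic components of the
regular Hilberg processes of \cite{D17}. These have $H(k)=O(k^\beta)$ and
polylogarithmic repeats.

\begin{IEEEproof}
The claim about expectations follows from the first claim by the Markov
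inequality and the Borel--Cantelli lemma along powers of two. Suppose that
the first claim fails. Then for some $\gamma_0\in(0,2^{-\beta})$, with
positive probability, $\mathcal R$ holds and $\V_*(X_{1:n})\le n^{\gamma_0}$
for all large powers of two $n$. Fix numbers $\gamma$, $\theta$, and
$\epsilon>0$ such that
\begin{align}
\label{Params}
\gamma_0<\gamma<2^{-\beta},\qquad 2^\beta<\theta<1/\gamma,\qquad
\theta(\gamma+3\epsilon)\le1-2\epsilon .
\end{align}
Call a string of length $n$ \emph{good} if it has a parsing with at most
$n^\gamma$ distinct words, all of length at most $n^\epsilon$, in which
every pair occurs at most four times.

\emph{Step 1: good blocks at all scales.} There is an event $\mathcal A$ of
positive probability on which $\V_*(X_{1:n})\le n^{\gamma_0}$ and
$\Lr(X_{1:n})\le n^{\epsilon/2}$ for all powers of two $n$ beyond a fixed
threshold. By the ergodic theorem, with positive probability the set of
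$i\ge0$ such that $(X_{t-i})_{t\in\mathbb Z}$ lies in $\mathcal A$ has a
positive density. In that case it contains some $i\in[n,2n]$ for each large
power of two $n$.

The block $X_{1-i:4n-i}$ contains every block of length $n$ that covers
position $1$. Parse it by Lemma \ref{lemParse} and crop the parsing to such
a block. Cropping changes at most two words and two pairs, so the cropped
block is good when $n$ is large. By stationarity, there are $p>0$ and $n_*$
such that the following holds for each position:
\begin{quote}
$(*)$ With probability at least $p$, all blocks that cover this position and
whose lengths are powers of two not less than $n_*$ are good.
\end{quote}

\emph{Step 2: the scales.} Put $n_j:=2^{a_j}$, where
$a_{j+1}:=\lfloor\theta a_j\rfloor$. Choose the integer $a_0$ so large that
$n_0\ge n_*$, $n_0^{1-\epsilon}\ge2$, $n_0^\epsilon\ge64/p$, and, for all
$j$, $a_j\ge\theta^j$ and $a_{j+1}\ge a_j+1/\epsilon$. Then
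\begin{align}
\label{Sum}
\sum_{j\ge0}2^jn_j^{-2\epsilon}\le2n_0^{-2\epsilon}\le\frac p{32}\,n_0^{-\epsilon}.
\end{align}

Let $k\ge n_0$ be a power of two. Let $\mathcal T$ be the set of strings of
length $k$ that have probability at least $2^{-2(1+H(k))/p}$. By the Markov
inequality, $P(X_{1:k}\notin\mathcal T)\le p/2$. Let $J$ be the least index
with $n_J^\gamma\ge k^3|\mathcal T|$. Then $n_J>k$, so $J\ge1$, and
minimality gives
\begin{align}
\label{Jupper}
\gamma\theta^{J-1}\le\gamma a_{J-1}\le3\log k+2(1+H(k))/p .
\end{align}

\emph{Step 3: counting cuts.} For each $j\le J$, divide $X_{1:n_J}$ into
consecutive \emph{$j$-blocks} of length $n_j$. Divide it also into
\emph{cells} of length $k$, and call a cell \emph{typical} if its content is
in $\mathcal T$. For each good $j$-block, fix a parsing that witnesses its
goodness, and call the cuts of this parsing \emph{$j$-cuts}. The \emph{span}
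of a $j$-cut is the interval occupied by its two adjacent words. Any cut is
interior to the spans of at most two $j$-cuts.

A $j$-cut is \emph{active} if it is interior to a typical cell and the
blocks of levels $j,\ldots,J$ containing it are all good. Let $N_j$ be the
number of active $j$-cuts and put $N_{J+1}:=0$. We claim that
\begin{align}
\label{Doubling}
N_j\le2N_{j+1}+2n_J/k+4n_Jn_j^{-2\epsilon},\qquad0\le j\le J .
\end{align}
At most $2n_J/k$ spans cross a boundary between cells. The span of every
other active $j$-cut lies in a typical cell.

Let $j<J$. If such a span has a $(j+1)$-cut in its interior, that cut is
active. This accounts for at most $2N_{j+1}$ spans. Each remaining span lies
within a single word of the enclosing $(j+1)$-block. Its pair is determined
by that word and three boundaries in it. So in a given $j$-block there are
at most $n_{j+1}^{\gamma+3\epsilon}\le n_j^{1-2\epsilon}$ possible pairs, by
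(\ref{Params}). Each occurs at most four times. Summing over the $n_J/n_j$
blocks proves (\ref{Doubling}).

For $j=J$, the pair is determined by an element of $\mathcal T$ and three
boundaries in it. There are at most
$k^3|\mathcal T|\le n_J^\gamma\le n_J^{1-2\epsilon}$ possibilities, and
(\ref{Doubling}) follows again.

\emph{Step 4: the contradiction.} Iterating (\ref{Doubling}) and using
(\ref{Sum}), we obtain
\[
N_0/n_J\le2^{J+2}/k+(p/8)\,n_0^{-\epsilon}.
\]
Each $0$-block lies in one cell. By $(*)$, with probability at least $p/2$
this cell is typical while the block and all blocks above it are good. The
block then has at least $n_0^{1-\epsilon}-1\ge n_0^{1-\epsilon}/2$ active
cuts. Hence $\Ex N_0/n_J\ge(p/4)\,n_0^{-\epsilon}$, and so
\[
2^J\ge(p/32)\,n_0^{-\epsilon}\,k .
\]
Neither $p$ nor $n_0$ depends on $k$. By (\ref{Jupper}), we get
$H(k)=\Omega(k^{\log\theta})$ along powers of two, and therefore along all
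integers, since $H$ is nondecreasing. This contradicts $\log\theta>\beta$.
\end{IEEEproof}

\subsection{Two-sided bounds for homogeneous sources}
\label{ssecTwo}

\begin{definition}
Let $\tau$ be a weight and let $\phi:\mathbb N\to[0,\infty)$ be
nondecreasing. A stationary process is \emph{$\tau$-homogeneous with profile
$\phi$} if there is $c\ge1$ such that, for all sufficiently large integers
$k$:
\begin{enumerate}
\item[(H1)] $\phi(k)\ge k^{1/c}$ and $\phi(k+1)\le\phi(k)+c$;
\item[(H2)] at most $k^c2^{\phi(k)}$ nonempty strings of weight at most $k$
have positive probability;
\item[(H3)] for all $n,j\ge1$, the probability that some string of weight at
least $k$ has $j+1$ disjoint occurrences in $X_{1:n}$ is at most
$(2n)^c\,(nk^c2^{-\phi(k)})^j$.
\end{enumerate}
If $\tau\equiv1$, the process is simply called \emph{homogeneous}.
\end{definition}

Write $\tau_0:=\min_x\tau(x)$. Every nonconstant memoryless source is
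$\tau$-homogeneous for a suitable $\tau$. Indeed, discard the letters of
probability zero and put
\[
\sigma:=\max_x[-\log P(x)],\qquad \tau(x):=-\sigma^{-1}\log P(x),\qquad
\phi(k):=\sigma k .
\]
A string of weight at most $k$ has length at most $k/\tau_0$ and probability
at least $2^{-\sigma k}$, which gives (H2). In (H3), it suffices to consider
strings $u$ of weight at least $k$ that have no proper prefix of this kind.
They form a prefix-free set, so the probability in question is at most
$n^{j+1}\sum_uP(u)^{j+1}\le n(n2^{-\sigma k})^j$.

In the rest of this subsection, implied constants depend only on the source.

\begin{lemma}
\label{lemHom}
Let a process be $\tau$-homogeneous with profile $\phi$.
\begin{enumerate}
\item[(i)] Almost surely, $\Lr(X_{1:n})\le(\log n)^{2c+1}$ for all large
$n$.
\item[(ii)] For large $k$ and all $n\ge2$, with probability at least
$1-n^{-2}$, each string of weight at least $k$ has
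$O\big((1+nk^c2^{-\phi(k)})\log n\big)$ disjoint occurrences in $X_{1:n}$.
\item[(iii)] If $\tau\equiv1$, then $H(k)=\phi(k)+O(\log k)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Use (H3) with $j=1$ and $k=\lceil(\log n)^{2c}\rceil$. Since
$\phi(k)\ge(\log n)^2$, the probabilities are summable in $n$.

(ii) Passing to a prefix, we may assume that the string has length at most
$\lceil k/\tau_0\rceil$. For large $k$, this is at most
$\nu:=\lfloor2^{\phi(k)}/(4k^c)\rfloor$. Then every occurrence lies in one of
the $\lceil n/\nu\rceil$ windows $(t\nu,(t+2)\nu]\cap[1,n]$, where
$0\le t<n/\nu$. Put $j:=\lceil(c+3)\log(2n)\rceil$. By (H3), a given window
contains more than $j$ disjoint occurrences of some such string with
probability at most $(2n)^c2^{-j}\le n^{-3}$. Sum over the windows.

(iii) The upper bound follows from (H2). For the lower bound, take
$n=\lceil2^{\phi(k)}\rceil$ and $u\in\X^k$. Occurrences of $u$ that start in
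one residue class modulo $k$ are disjoint. By (ii), the expected number of
occurrences, which is $(n-k+1)P(X_{1:k}=u)$, is at most $k^{O(1)}$. Hence
$P(X_{1:k}=u)\le k^{O(1)}2^{-\phi(k)}$ for all $u$.
\end{IEEEproof}

\begin{theorem}
\label{theoTwo}
Let a process be $\tau$-homogeneous with profile $\phi$. There is a constant
$C$ such that almost surely, for all large $n$ and all $k\ge1$:
\begin{enumerate}
\item[(i)] if $\phi(2k)\le\log n-C\log\log n$, then
$\log\V_*(X_{1:n})\ge\phi(k)-C\log\log n$;
\item[(ii)] if $\phi(2k)\ge\log n+C\log\log n$, then
$\log\V_*(X_{1:n})\le\phi(k)+C\log\log n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Write $w:=X_{1:n}$. By monotonicity, it suffices to treat the largest $k$
allowed in (i) and the least $k$ allowed in (ii). By (H1), both satisfy
$\log n=O(k)$ and $2k\le(\log n)^{c+1}$ for large $n$. The exponents written
as $O(1)$ below do not depend on $C$, which is taken larger than all of
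them. Almost surely all substrings of $w$ have positive probability, so (H2)
applies to them. By the Borel--Cantelli lemma, we may disregard events whose
probabilities are summable in $n$.

(i) Put $\Lambda:=(\log n)^{2c+1}$. By Lemma \ref{lemHom}(i), the parsing of
Lemma \ref{lemParse} has at least $n/\Lambda$ words. By (H2), the number of
its pairs of total weight at most $2k$ is at most
\[
2\cdot(2k/\tau_0)\cdot(2k)^c2^{\phi(2k)}\le n/(4\Lambda),
\]
provided $C$ is large. Thus at least $n/(2\Lambda)$ pairs contain a word of
weight at least $k$. So the parsing has at least $n/(4\Lambda)$ occurrences
of such words. Since $\phi(k)\le\log n$, Lemma \ref{lemHom}(ii) shows that
one word accounts for at most $n2^{-\phi(k)}(\log n)^{O(1)}$ of them. Hence
$\V_*(w)+D\ge2^{\phi(k)}(\log n)^{-O(1)}$, which proves (i).

(ii) For large $C$ we have $n(2k)^c2^{-\phi(2k)}\le1/\log n$. Put
$j:=\lceil(c+3)\log n/\log\log n\rceil$, so that $j=o(k)$. We may assume
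that each string of weight at least $2k$ has
\begin{enumerate}
\item[(a)] at most $j$ disjoint occurrences in $w$,
\item[(b)] at most four disjoint occurrences in any substring of $w$ of
length $k^3$.
\end{enumerate}
Indeed, by (H3) the failure probabilities are at most $(2n)^cn^{-c-3}$ and
$n(2k^3)^c(k^3/n)^4$, respectively.

Let $I$ be the set of integers in $[k,\tau(w)-k-1]$. To each $t\in I$,
assign the cut after the shortest prefix of weight at least $t$. This prefix
has weight in $[t,t+1)$, so the assigned cuts are distinct. Each has a
context $(u,v)$ with $\tau(u),\tau(v)\in[k,k+1)$, which we call the context
of $t$. If $t$ and $t'\ge t+2k+3$ have the same context $(u,v)$, the two
occurrences of $uv$ are disjoint.

Call a context $(u,v)$ \emph{periodic} if it belongs to two integers with
$0<t'-t<k$. The string $y$ between their cuts then has weight less than $k$.
Moreover, $u$ is a suffix of $uy$ and $v$ is a prefix of $yv$. So $u$ is the
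shortest long suffix of $\ldots yyy$, and $v$ is the shortest long prefix of
$yyy\ldots$. Thus $y$ determines the context. By (H2) and (a), the number of
$t\in I$ with a periodic context is at most
\begin{align}
\label{Periodic}
(2k+3)\,j\,k^c2^{\phi(k)} .
\end{align}
Give each such $t$ a colour of its own, and colour every other $t$ by its
context.

Integers of one colour are at least $k$ apart, so every third of them gives
disjoint occurrences of $uv$. By (a), a colour occurs at most $3j=o(k)$
times. Put $K:=k+\lceil100\log k\rceil$. The contexts of $8K^2$ consecutive
integers lie in a substring of length $O(k^2)\le k^3$. By (b), a colour
occurs at most $12$ times among them. Hence Lemma \ref{lemCuts} applies with
$b=12$. For large $k$, we have $K-r\ge k+1$ and $K+r+1\le k+200\log k$.

Parse $w$ at the cuts selected by that lemma. All words are long and have
length $O(k)$. All but the first and the last have weight at most
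$k+200\log k$. By (H1) and (H2), the distinct words therefore have total
length at most $k^{O(1)}2^{\phi(k)}$. Ignore the cuts with periodic
contexts, whose number is bounded by (\ref{Periodic}). The other cuts have
distinct contexts. Lemma \ref{lemRepair} now gives
$\V_*(w)\le k^{O(1)}2^{\phi(k)}$.
\end{IEEEproof}

\emph{Remark 3:} For $\tau\equiv1$, a grammar satisfying bound (ii) can be
found in expected polynomial time without knowing the source. One tries each
$k$ for which the colouring meets the hypotheses of Lemma \ref{lemCuts} and
keeps the smallest vocabulary. The zones are found by the Moser--Tardos
algorithm \cite{MT}, and the cuts by bipartite matching.

\begin{corollary}
\label{corMain}
The following statements hold almost surely.
\begin{enumerate}
\item[(i)] For a nonconstant memoryless source,
$\log\V_*(X_{1:n})=\frac12\log n+O(\log\log n)$.
\item[(ii)] For a homogeneous source with $H(k)=\sigma k^\beta+O(\log k)$,
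where $\sigma>0$ and $0<\beta\le1$,
\[
\log\V_*(X_{1:n})=2^{-\beta}\log n+O(\log\log n).
\]
\item[(iii)] For a homogeneous source that has $h>0$ or is as in (ii),
identity (\ref{Identity}) holds.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $k^-$ and $k^+$ be the extreme values of $k$ in parts (i) and (ii) of
Theorem \ref{theoTwo}. By (H1), $\phi(2k^\pm)=\log n+O(\log\log n)$. In the
first two cases of the corollary,
$\phi(k)=2^{-\beta}\phi(2k)+O(\log k)$, with $\beta=1$ in the first case and
by Lemma \ref{lemHom}(iii) in the second. This proves (i) and (ii).

For (iii), note that $H(2k_n)=\log n+O(1)$ and $\log k_n\asymp\log\log n$.
So it suffices to show $\log\V_*(X_{1:n})=H(k_n)+O(\log\log n)$. In the
power-law case this follows from (ii). If $h>0$, all increments of $H$ lie
between $h$ and $\log D$. Lemma \ref{lemHom}(iii) then gives
$|k^\pm-k_n|=O(\log\log n)$, and hence
$\phi(k^\pm)=H(k_n)+O(\log\log n)$.
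\end{IEEEproof}

\subsection{Sources that attain the bounds}
\label{ssecExist}

It remains to exhibit homogeneous sources with a large excess entropy. We
use a random version of the Toeplitz construction \cite{JK}, in which
positions are filled periodically with longer and longer periods. Other
sources with a power-law block entropy appear in \cite{D17,D23}. Here we
need the additional control of repeats expressed by (H3).

\begin{theorem}
\label{theoExist}
Let $\phi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose
that $\phi(x)\le x$ for all $x$, and that $\phi(x)\ge x^\delta$ for some
$\delta>0$ and all large $x$. Then there is a stationary ergodic binary
process that is homogeneous with profile $\phi$. Its block entropy is
$H(k)=\phi(k)+O(\log k)$.
\end{theorem}

\emph{Remark 4:} Take $\phi(x)=\min\{x,x^\beta\}$. By Lemma \ref{lemHom}(i)
and Corollary \ref{corMain}(ii), the process has polylogarithmic repeats and
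$\V_*(X_{1:n})=n^{2^{-\beta}+o(1)}$. Thus Theorem \ref{theoLower} is sharp
for every $0<\beta\le1$.

\begin{IEEEproof}
Condition (H1) is clear, and the last claim follows from Lemma
\ref{lemHom}(iii). For integers $d\ge0$, put
$\Delta_d:=\sup_{x\ge1}(\phi(x)-d)/x$. These numbers lie in $[0,1]$ and do
not increase with $d$. Let $k\ge2$ and $\ell:=\lceil\log k\rceil$. We have
\begin{align}
\label{Envelope}
\phi(k)\le\min_{d\ge\ell}\,(d+k\Delta_d)\le\phi(k)+\ell+1 .
\end{align}
The left inequality holds by definition. For the right one, take a
supporting line $x\mapsto y+sx$ of $\phi$ at $k$. Then $y\ge0$, and
$\Delta_d\le s$ for $d=\max\{\lceil y\rceil,\ell\}$.

\emph{Construction.} For a $2$-adic integer $z=\sum_{t\ge0}z_t2^t$, put
$\psi_d(z):=\sum_{t<d}z_t2^{-t-1}$. Let $\omega$ be a uniformly distributed
$2$-adic integer. The \emph{depth} of a position $i\in\mathbb Z$ is the
least $d$ with $\psi_d(\omega+i)\ge\Delta_d$, or infinity if there is none.
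By monotonicity, the depth exceeds $d$ exactly when
$\psi_d(\omega+i)<\Delta_d$. Let $f$ be a table of bits $f(d,z)$, where
$d\ge0$ and $0\le z<2^d$. Let $(\xi_i)_{i\in\mathbb Z}$ be fair bits,
independent of one another and of $\omega$. Define
\[
X_i:=\begin{cases}
f\big(d,(\omega+i)\bmod2^d\big)&\text{if $i$ has finite depth $d$},\\
\xi_i&\text{otherwise}.
\end{cases}
\]
For each fixed $f$, this is a factor of the product of an ergodic rotation
and a Bernoulli shift. Hence it is stationary and ergodic.

We will use the following count:
\begin{quote}
$(**)$ For $d\ge\ell$, the number of positions of depth greater than $d$
among any $k$ consecutive positions differs from $k\Delta_d$ by at most
$\ell+1$.
\end{quote}
Indeed, $\{\psi_d<\Delta_d\}$ lies between the sets
$\{\psi_\ell<t2^{-\ell}\}$ with $t=\lfloor2^\ell\Delta_d\rfloor$ and
$t=\lceil2^\ell\Delta_d\rceil$. By the binary expansion of $t$, each of
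these is a disjoint union of at most $\ell$ residue classes, of total
density $t2^{-\ell}$. Each class contributes an error of at most one, and
$k2^{-\ell}\le1$.

\emph{Condition (H2).} For fixed $f$, the block $X_{1:k}$ is determined by
$\omega\bmod2^d$ and by its bits at positions of depth greater than $d$. By
$(**)$ and (\ref{Envelope}), it takes at most
$2^{\phi(k)+2\ell+2}\le16k^22^{\phi(k)}$ values. Counting their prefixes
gives (H2).

\emph{Condition (H3).} Let the entries of $f$ be independent fair bits as
well, and condition on $\omega$. Each position then displays one of a family
of independent fair bits. If a position of depth greater than $d$ displays
the same bit of this family as another position, the two are congruent
modulo $2^{d+1}$.

Choose disjoint windows of length $k$ in $[1,n]$ one after another. Suppose
that $l\ge1$ windows have been chosen. The \emph{rank} of a new window is the
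least $d\ge\ell$ such that none of its positions is congruent modulo
$2^{d+1}$ to a position of an earlier window. In a window of rank $d$, the
positions of depth greater than $d$ display bits that are independent of one
another and of the earlier windows. By $(**)$, the window matches the first
one with conditional probability at most $4k2^{-k\Delta_d}$.

At most $4lkn2^{-d}$ windows have rank $d$. This is obvious for $d=\ell$.
For $d>\ell$, the start of the window has the form $i'+u+v$. Here $i'$ is
one of the $l$ earlier starts, $|u|<k$, and $v$ is a multiple of $2^d$ with
$|v|<n$. Since the windows are disjoint, $v\ne0$, which leaves at most
$2n2^{-d}$ values of $v$.

Consequently, our bounds on the conditional probabilities, summed over all
choices of the new window, total at most
\[
16lk^2n\sum_{d\ge\ell}2^{-d-k\Delta_d}\le l\lambda,
\qquad\lambda=\lambda(n,k):=32k^3n2^{-\phi(k)}.
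\]
Here we used (\ref{Envelope}) for $d\le k$, together with
$\sum_{d>k}2^{-d}\le2^{-\phi(k)}$. So the expected number of ordered
$(j+1)$-tuples of disjoint matching windows is at most $n\,j!\,\lambda^j$.
Each set of windows is counted $(j+1)!$ times.

Let $p_f(n,k,j)$ be the probability in (H3) for a fixed table $f$. We have
shown that its mean over $f$ is at most $n\lambda^j$. It vanishes unless
$k,j\le n$. Therefore
\[
\Ex\sum_{n\ge1}\sum_{k\ge2}\sum_{j\ge1}
\frac{p_f(n,k,j)}{n^5\lambda(n,k)^j}\le\sum_{n\ge1}n^{-2}<\infty .
\]
Fix a table $f$ for which the triple sum is finite. Then
$p_f(n,k,j)=O(n^5\lambda^j)$ uniformly in $n$, $k$, and $j$. This is (H3)
for a suitable $c$.
\end{IEEEproof}

\section{Conclusion}
\label{secConclude}

For stationary sources with repeats of length $n^{o(1)}$, a block entropy of
order $k^\beta$ forces an upper Heaps exponent of at least $2^{-\beta}$ on all
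irreducible grammars, and this value cannot be raised. For homogeneous
sources with a positive entropy rate or a power-law block entropy, the least
vocabulary size gives the excess entropy $E(k_n)$ up to a logarithmic error.
Within that class, this answers positively the question of \cite{D07} about
estimating excess entropy.

The relation differs from the approximate equality of vocabulary size and
$E(n)$ considered in \cite{D07}. For the least irreducible vocabulary, that
equality fails in both directions. A nonconstant memoryless source has
$E(n)=0$ and $\V_*(X_{1:n})=n^{1/2+o(1)}$. On the other hand, Theorem
\ref{theoExist} with $\phi(x)=\min\{x,hx+x^\beta\}$, where $0<h,\beta<1$,
gives a source with $E(n)\asymp n^\beta$ and
\[
\V_*(X_{1:n})=\sqrt n\;2^{\Theta((\log n)^\beta)} .
\]
This is much smaller than $E(n)$ when $\beta>1/2$. Yet the second factor
reveals $\beta$ and distinguishes the source from every memoryless one.

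Two limitations remain. For $h>0$, Theorem \ref{theoLower} gives only the
exponent $1/2$, and we do not know how far homogeneity can be weakened in
identity (\ref{Identity}). Also, our upper bounds concern the least
vocabulary, and the standard irreducible transforms may use many more
nonterminals. Finding their Heaps exponents on the sources of Theorem
\ref{theoExist} is a natural next problem.

\end{document}
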